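\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\mathsf{N}}

\begin{document}
\title{Rewriting a Noisy Memory With Reversible Inputs: Capacity for Costs of Negative Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memory that is rewritten many times is studied. Each write stores a fresh message, pays a cost that depends on the old and the new content, and leaves behind the state for the next write. A reader sees a noisy version of the current content and must recover both the message and the written word. Since the state is itself a codeword, the Gel'fand--Pinsker converse does not apply.

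We find the capacity in single-letter form for every discrete memoryless read channel, when writing is noiseless and the cost is of negative type. This covers the Hamming, Lee, absolute and squared distances. An example shows that the formula fails for general symmetric costs. If the cost is also a metric, the formula remains the capacity without the reconstruction requirement wherever its slope is at most an explicit Bhattacharyya threshold. The converse also gives the largest exponent of the average number of near neighbors in a code, linear or not, with vanishing maximal error probability. Finally, for a Gaussian memory with both write and read noise, quadratic cost and codebooks of exponential size, the capacity with reversible inputs is obtained in closed form.
\end{abstract}

\section{Introduction}

Storage is among the oldest applications of coding with state information at the transmitter \cite{GP,HEG}. The writer sees the condition of the cells, and the reader does not. Weissman \cite{Weissman} let the state depend on an earlier action, which models a memory written in two passes. Sumszyk and Steinberg \cite{SS} asked the decoder to recover the channel input along with the message. Kittichokechai, Oechtering and Skoglund \cite{KOS} combined the two features and called the second one the \emph{reversible input} (RI) constraint. Their capacity expression contains a \emph{two-stage coding condition}, which reads $I(X;Y|A)-I(X;S|A)\ge0$ when the decoder has no state information. They named data storage as an application, and suggested that reconstruction requirements might lead to closed-form solutions of otherwise open problems.

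In a memory that stays in use, every input is also the action that forms the next state. This is the \emph{write-efficient memory} of Ahlswede and Zhang \cite{AZ}. For noiseless reading they showed that the capacity is $\max H(X|S)$, where the old symbol $S$ and the new symbol $X$ have the same law and satisfy the cost constraint. Error correction for such memories was studied by Fu and Yeung \cite{FY}, and defects and localized errors by Ahlswede and Pinsker \cite{AP}. For random noise, Heegard \cite{Heegard} gave achievable rates for write-once memories, and Li and Jiang \cite{LJ} gave a coding scheme and a lower bound for a noisy write-efficient model. To our knowledge, no matching converse has been available for a write-efficient memory with random read errors.

The obstacle is that the writer designs the state. The old content is a codeword, and the code might be arranged so that each codeword has unusually many others within reach. A converse must therefore bound the distance distribution of an arbitrary reliable code. For binary linear codes, sharp bounds of this kind follow from Samorodnitsky's inequality for noisy functions \cite{Sam,HSS}.

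In this work we solve the rewriting problem under the RI constraint for every discrete memoryless read channel, assuming noiseless writing and a cost of negative type (Theorem~\ref{th:main}). The rewriting rate is exactly the quantity in the two-stage coding condition, evaluated at a state law that reproduces itself. We then use this solution to remove the RI constraint for metrics of negative type, in an explicit range of costs that extends to all positive costs as the read noise vanishes (Theorem~\ref{th:free}). For a Gaussian memory with quadratic cost we also allow write noise and obtain a closed form under the RI constraint (Theorem~\ref{th:gauss}). All three converses place an auxiliary observer between the old and the new content.

Section~\ref{sec:disc} treats discrete memories and Section~\ref{sec:gauss} the Gaussian memory. Section~\ref{sec:discussion} discusses the two-stage coding condition and the origins of the method, and Section~\ref{sec:concl} concludes. Detailed proofs are in the appendices.

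\textit{Notation}: Logarithms are natural. Boldface denotes a block, such as $\bX=(X_1,\dots,X_n)$. We write $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. Differential entropy is $h(\cdot)$, binary entropy is $h_b(\cdot)$, and $p\star q=p(1-q)+q(1-p)$. The cost of a pair of blocks is the sum of the costs of their letters.

\section{Rewriting with Read Noise and Reversible Input}\label{sec:disc}

\subsection{Problem Formulation and Main Results}

The memory has $n$ cells over a finite alphabet $\cX$ with $|\cX|\ge2$. Changing a cell from $s$ to $x$ costs $c(s,x)\ge0$. The content is read through a discrete memoryless channel $W(y|x)$ with finite output alphabet $\mathcal Y$. A permanent message $M_0\in\cM_0$ must remain readable at all times, and a fresh message $M_t\in\cM$ is stored at each time $t=1,\dots,T$. All messages are independent and uniform. The initial content $\bX_0$ is a fixed word.

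\begin{definition}
An $(n,T)$-code consists of encoders and decoders
\[
f_t:\cM_0\times\cM^t\to\cX^n,\qquad g_t:\mathcal Y^n\to\cM_0\times\cM\times\cX^n,\qquad t=1,\dots,T.
\]
The content at time $t$ is $\bX_t=f_t(M_0,M_1,\dots,M_t)$, and $\bY_t$ is the output of $W$ with input $\bX_t$.
\end{definition}

\begin{definition}\label{def:ach}
A pair $(R_0,R)$ of nonnegative rates is \emph{achievable} at cost $D\ge0$ if for every $\delta>0$ there is a code with $n,T\ge1/\delta$, $\log|\cM_0|\ge n(R_0-\delta)$, $\log|\cM|\ge n(R-\delta)$, and
\[
\frac1{nT}\sum_{t=1}^TE\,c(\bX_{t-1},\bX_t)\le D+\delta,\qquad
\max_t\Pr\big(g_t(\bY_t)\ne(M_0,M_t,\bX_t)\big)\le\delta .
\]
The \emph{rewriting capacity} $C(D)$ is the supremum of $R$ such that $(0,R)$ is achievable. It is denoted by $C_M(D)$ when the decoders need not recover $\bX_t$.
\end{definition}

\begin{definition}\label{def:neg}
The cost is of \emph{negative type} if $c(s,x)=\|\varphi(s)-\varphi(x)\|^2$ for some map $\varphi:\cX\to\mathbb R^k$.
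\end{definition}

The class contains $(s-x)^2$ and every metric that embeds isometrically in $\ell_1$, including $|s-x|$ and the Hamming and Lee distances \cite{DL}.

Let $\cP$ be the set of distributions $P_{A,S,X}(a,s,x)W(y|x)$ with $S,X\in\cX$, $|\mathcal A|\le|\cX|+2$ and
\begin{equation}\label{eq:fixed}
P_{S|A}=P_{X|A}.
\end{equation}
For a member of $\cP$, put
\[
\Delta=I(X;Y|A)-I(X;S|A)=H(X|S,A)-H(X|Y,A).
\]

\begin{theorem}\label{th:main}
Let $c$ be of negative type and let $W$ be arbitrary. Then $(R_0,R)$ is achievable at cost $D$ if and only if some member of $\cP$ satisfies
\begin{equation}\label{eq:region}
R_0\le I(A;Y),\qquad R\le\Delta,\qquad E\,c(S,X)\le D .
\end{equation}
In particular,
\begin{equation}\label{eq:cap}
C(D)=\max_{\cP:\ Ec(S,X)\le D}\big[I(X;Y|A)-I(X;S|A)\big].
\end{equation}
\end{theorem}

\begin{IEEEproof}
We sketch the argument here. For achievability, a random superposition code is pruned until every codeword is reliable and has about $e^{n\Delta}$ neighbors within the cost limit. The codewords are then colored with messages. The resulting code does not change with time and meets the cost limit on every write after the first.

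For the converse, we introduce a noisy observation $\bZ$ of the midpoint between the old and the new content. It splits the rate into two terms, each involving only one of the two contents. Each term has a single-letter bound. In that bound we draw $S$ as a conditionally independent copy of $X$ given $(Z,A)$, which restores \eqref{eq:fixed}. The details are in Appendices~\ref{app:lem} and~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The function \eqref{eq:cap} is concave and nondecreasing. Its dual description is
\begin{equation}\label{eq:dual}
C(D)=\inf_{\lambda>0}[\lambda D+F(\lambda)],\qquad
F(\lambda)=\max_{P_S=P_X}\big[H(X|S)-H(X|Y)-\lambda Ec(S,X)\big],
\end{equation}
and $F(\lambda)=\max_{D\ge0}[C(D)-\lambda D]$. Adding a term $u(x)-u(s)$ to the cost changes neither the achievable rates nor \eqref{eq:region}, since it telescopes. Thus binary cells with different prices for $0\to1$ and $1\to0$ are also covered.
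\end{remark}

The next result concerns the problem with no reconstruction requirement. For a metric $c$, define
\[
\lambda_0=\min_{s\ne x}\ \frac{-\log\sum_y\sqrt{W(y|s)W(y|x)}}{c(s,x)}\ \in[0,\infty].
\]

\begin{theorem}\label{th:free}
Let $c$ be a metric of negative type. Then $C_M(D)=C(D)$ at every $D>0$ where the right derivative of $C$ is at most $\lambda_0$. This includes every $D>0$ with $\lambda_0D\ge\log|\cX|$. If the rows of $W$ are distinct, it also includes an interval on which $C(D)$ is strictly below the Shannon capacity of $W$.
\end{theorem}

\begin{IEEEproof}
We resample the content from the reader's posterior. For slopes up to $\lambda_0$, the entropy gained pays for both the extra cost and the reader's uncertainty about the content. The converse of Theorem~\ref{th:main} then applies. See Appendix~\ref{app:free}.
\end{IEEEproof}

As $W$ tends to the noiseless channel, $\lambda_0$ tends to infinity. Hence, for each fixed $D>0$, Theorem~\ref{th:free} gives the ordinary capacity under all sufficiently weak read noise. For noiseless $W$ it gives the formula of \cite{AZ} for these costs.

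\subsection{Other Results}

The converse has a consequence that does not refer to memories.

\begin{corollary}\label{cor:dist}
Let $c$ be of negative type. Let $\mathcal C\subseteq\cX^n$ be any code with maximal error probability at most $\delta$ on $W$. For every $D\ge0$,
\[
\frac1{|\mathcal C|}\big|\{(\mathbf s,\mathbf x)\in\mathcal C^2:c(\mathbf s,\mathbf x)\le nD\}\big|\le2\exp\{n(C(D)+\delta\log|\cX|)\}.
\]
For $D>0$ the exponent $C(D)$ is approached by codes with vanishing maximal error probability.
\end{corollary}

\begin{IEEEproof}
Let $\Lambda$ be the largest eigenvalue of the matrix $K(\mathbf s,\mathbf x)=e^{-\lambda c(\mathbf s,\mathbf x)}$ on $\mathcal C$, with positive unit eigenvector $f$. The left side is at most $e^{\lambda nD}\Lambda$. The law $f(\mathbf s)K(\mathbf s,\mathbf x)f(\mathbf x)/\Lambda$ has both marginals equal to $f^2$, and under it $H(\bX|\bS)-\lambda Ec(\bS,\bX)=\log\Lambda$. Lemma~\ref{lem:tensor} in Appendix~\ref{app:lem} and Fano's inequality give
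\[
\log\Lambda\le nF(\lambda)+H(\bX|\bY)\le nF(\lambda)+\log2+n\delta\log|\cX| .
\]
Now use \eqref{eq:dual}. The codes of Appendix~\ref{app:main}, built for costs slightly below $D$, give the last claim.
\end{IEEEproof}

For binary linear codes on the binary symmetric channel, this exponent can also be deduced from \cite{Sam,HSS} by comparison with an erasure channel. The erasure bound for linear codes, whose exponent has finite slope at $D=0$, does not hold for general codes. Indeed, with erasure probability $\alpha<1$, independent Bernoulli$(D/2)$ variables give $C(D)\ge(1-\alpha)h_b(D/2)$.

Some assumption on the cost is necessary in Theorem~\ref{th:main}.

\begin{proposition}\label{prop:fail}
There are a symmetric cost with zero diagonal and an erasure channel for which $C(0)$ is strictly larger than the right side of \eqref{eq:cap}.
\end{proposition}

\begin{IEEEproof}
Let $\cX=\mathbb F_q^2$ with $q>7^6$. Call $s$ and $x$ adjacent if $s_2+x_2=s_1x_1$. Every point has $q$ neighbors, and two distinct points have at most one common neighbor. Let $c(s,x)=0$ if the points are equal or adjacent, and $c(s,x)=1$ otherwise. Let $W$ erase with probability $1/3$.

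If $B$ is the adjacency matrix, the entries of $B^2$ are at most $q$ and those of $B^3$ are at most $2q$. So the entries of $(I+B)^3$ are at most $7q$. Given a pair $(S,X)$ with equal marginals and zero cost, run the stationary Markov chain $V_0,\dots,V_3$ with kernel $P_{X|S}$. Then
\[
3H(X|S)=H(V_1,V_2,V_3|V_0)\le H(X)+\log(7q).
\]
Since $H(X|Y)=H(X)/3$, the right side of \eqref{eq:cap} is at most $\frac13\log(7q)$.

Now store the same symbol in two cells, so that it is erased with probability $1/9$. The achievability proof uses only the symmetry and the zero diagonal of $c$. Applied to pairs of cells, with $S$ uniform and $X$ a uniform neighbor of $S$, it gives the rate $\frac12(1-\frac29)\log q=\frac7{18}\log q$ per cell. This exceeds $\frac13\log(7q)$.
\end{IEEEproof}

\subsection{Binary Example}

\begin{corollary}\label{cor:bsc}
Let $W$ be binary symmetric with crossover probability $0<p<1/2$, and let $c$ be the Hamming distance. With $D^*=1-e^{-h_b(p)}$,
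\begin{equation}\label{eq:bsc}
C(D)=\begin{cases}D\log\dfrac{1-D^*}{D^*},&0\le D\le D^*,\\[6pt] h_b(D)-h_b(p),&D^*\le D\le1/2.\end{cases}
\end{equation}
With $z=2\sqrt{p(1-p)}$, we also have $C_M(D)=h_b(D)-h_b(p)$ for $z/(1+z)\le D\le1/2$.
\end{corollary}

\begin{IEEEproof}
Put $\theta=e^{-\lambda}$ and $r=1-2p$. Let $\phi(m)$ be the maximum in \eqref{eq:dual} with $P_X(1)=q=(1-m)/2$ fixed. By symmetry we may take $0\le m\le1$. For $m<1$, the optimal coupling gives the pairs $00,01,10,11$ weights proportional to $e^u,\theta,\theta,e^{-u}$, where $m=\sinh u/(\cosh u+\theta)$. Solving for $u$ and substituting,
\begin{align*}
u&=\operatorname{artanh}m+\operatorname{arsinh}\frac{\theta m}{\sqrt{1-m^2}},\\
\phi(m)&=\log(2\cosh u+2\theta)-um-2h_b(q)+h_b(q\star p)-h_b(p).
\end{align*}
Hence $\phi'(m)=-u+2\operatorname{artanh}m-r\operatorname{artanh}(rm)$. With $\sigma=\sqrt{1-(1-\theta^2)m^2}$,
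\[
\phi''(m)=\frac{1-\theta^2}{\sigma(\sigma+\theta)}-\frac{r^2}{1-r^2m^2}
=\frac{1-\theta^2-r^2-r^2\theta\sigma}{\sigma(\sigma+\theta)(1-r^2m^2)} .
\]
The last numerator increases with $m$. So $\phi$ is first concave and then convex, where either part may be empty. Since $\phi'(0)=0$, the maximum is at $m=0$ or $m=1$. Thus
\[
F(\lambda)=\max\{0,\ \log(1+\theta)-h_b(p)\},
\]
and \eqref{eq:dual} gives \eqref{eq:bsc}.

The quantity $\log(1+z)$ is the R\'enyi entropy of order $1/2$ of the noise, so it is at least $h_b(p)$. Therefore $z/(1+z)\ge D^*$. For $D\ge z/(1+z)$ the slope $\log\frac{1-D}D$ is at most $\lambda_0=-\log z$, and Theorem~\ref{th:free} applies.
\end{IEEEproof}

Expression \eqref{eq:bsc} is the binary dirty-paper capacity for a uniform i.i.d.\ state \cite{BCW,PCR}. Under the RI constraint, the freedom to prepare the state for later writes therefore gains nothing on this channel. For $p=10^{-3}$ we have $D^*\approx0.0079$, and the RI constraint costs no rate for $D\ge0.06$.

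\section{Gaussian Memory with Write Noise and Reversible Input}\label{sec:gauss}

\subsection{Problem Formulation and Main Result}

The cells are now real, and the state is a noisy function of the previous input:
\[
\bX_0=\mathbf 0,\qquad \bS_{t+1}=\bX_t+\mathbf N_{1,t},\qquad \bY_t=\bS_{t+1}+\mathbf N_{2,t}\qquad(t\ge0).
\]
The write noise and the read noise are independent, white and Gaussian, with variances $N_1\ge0$ and $N_2>0$. The input $\bX_t$ is a function of $M_1,\dots,M_t$ and $\bS_1,\dots,\bS_t$, and it costs $\|\bX_t-\bS_t\|^2$. There is no permanent message. The reader must recover $(M_t,\bX_t)$ from $\bY_t$.

Achievable rates and capacity are as in Definition~\ref{def:ach}. We require codebooks of exponential size: each $\bX_t$ takes at most $e^{nK}$ values, where $K$ may depend on $R$ and $D$ but not on $\delta$. Put
\[
N=N_1+N_2,\qquad B=\big(\sqrt N+\sqrt{N_2}\big)^2 .
\]

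\begin{theorem}\label{th:gauss}
If $D<N_1$, no rate is achievable, not even zero. Otherwise the rewriting capacity is
\[
C(D)=\begin{cases}\log\dfrac{D+B}{2\sqrt{BN}},&N_1\le D\le B,\\[8pt] \dfrac12\log\dfrac DN,&D\ge B.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
Achievability uses binned spherical codes of a suitable radius. The converse observes a weighted midpoint of state and input, and couples it to the read noise by Talagrand's inequality. See Appendix~\ref{app:gauss}.
\end{IEEEproof}

\subsection{Example}

For $N_1=0$ and $D\le4N$, Theorem~\ref{th:gauss} gives $C(D)=\log(1+D/(4N))$. With no reconstruction requirement and no restriction on the codebooks, dirty-paper coding \cite{Costa,ESZ} achieves the informed-reader bound $\frac12\log(1+D/N)$. The slopes at $D=0$ are $1/(4N)$ and $1/(2N)$. With noiseless writing, reversibility thus exactly doubles the minimum energy per rewritten bit.

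\section{Discussion on the Two-stage Coding Condition and the Converse}\label{sec:discussion}

\subsection{Two-stage Coding Condition}

The sum of the two rate bounds in \eqref{eq:region} is $I(A,X;Y)-I(X;S|A)$, and $R\ge0$ forces $\Delta\ge0$. These are the objective and the constraint in \cite[Theorem~2]{KOS}. Here $A$ is the permanent layer of the memory, and the slack in the constraint is the rate that can be rewritten indefinitely. The state law is selected by the writer, subject to \eqref{eq:fixed}. With Gaussian write noise the condition becomes $D\ge N_1$. A writer that cannot afford to cancel the write noise cannot keep its inputs recoverable.

\subsection{Role of the Midpoint}

Applying the Csisz\'ar sum identity directly to the old content and the read output yields an auxiliary variable that need not satisfy \eqref{eq:fixed}. The resulting bound allows $A=S$, and so it is the informed-reader bound $\max I(X;Y|S)$. The midpoint removes this loss.

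Several ingredients are known. Bounding a mutual information from below through an auxiliary noisy observation goes back to Ozarow \cite{Ozarow}; see also \cite{GN}. Inequality \eqref{eq:split} below is the positivity of the Sinkhorn divergence \cite{Feydy}. The identity between $\Gamma$ and the maximum of $\Psi$ corresponds to two standard forms of the constant-composition cutoff rate, and \eqref{eq:cutoff} says that this rate is at most the mutual information (see \cite{CK}). The coupling in Lemma~\ref{lem:gauss} is that of the information-constrained transport inequality \cite{BWO}. The new step is to use the one-sided form $\Psi$ to compare the cost with the read channel, in Lemmas~\ref{lem:tensor} and~\ref{lem:gauss}.

\section{Conclusion}\label{sec:concl}

We determined the rewriting capacity with reversible inputs for discrete memories with read noise and costs of negative type, and for Gaussian memories with write and read noise. For metrics of negative type, the constrained solution also solves the unconstrained problem in the range given by Theorem~\ref{th:free}.

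We have not determined $C_M(D)$ outside that range, even for the binary symmetric channel. Discrete memories with write noise also remain open. So do general costs, for which Proposition~\ref{prop:fail} shows that a different answer is needed.

\appendices
\section{Two Lemmas}\label{app:lem}

Fix $\lambda>0$ and the map $\varphi$ of Definition~\ref{def:neg}, applied letter by letter. Put $\beta=\frac k2\log\frac\pi{4\lambda}$, so that $e^{-4\lambda\|g\|^2-\beta}$ is a density on $\mathbb R^k$. The \emph{noisy midpoint} of a pair $(\bS,\bX)$ is
\[
\bZ=\tfrac12\big(\varphi(\bS)+\varphi(\bX)\big)+\bG ,
\]
where the letters of $\bG$ are i.i.d.\ with this density and independent of everything else. Define
\begin{align*}
\Gamma(\bX)&=\max_{P_{\bS,\bX}:\ P_\bS=P_\bX}\big[H(\bX|\bS)-\lambda Ec(\bS,\bX)\big],\\
\Psi(\bX,\bZ)&=H(\bX|\bZ)+h(\bZ|\bX)-4\lambda E\|\bZ-\varphi(\bX)\|^2-n\beta .
\end{align*}
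In $\Gamma$ the law of $\bX$ is fixed, and the choice $\bS=\bX$ shows that $\Gamma\ge0$. In $\Psi$ we allow any $\bZ$ whose law given $\bX$ is a finite mixture of translates of the law of $\bG$, so that all terms are finite. Conditional versions, such as $\Gamma(\bX|U)$, are averages over the conditioning variable.

\begin{lemma}\label{lem:mid}
(a) If $\bS'$ is a conditionally independent copy of $\bX$ given $\bZ$, then
\[
\Psi(\bX,\bZ)\le H(\bX|\bS')-\lambda Ec(\bS',\bX)\le\Gamma(\bX).
\]
(b) For every law of $\bX$, some noisy midpoint $\bZ$ satisfies $\Psi(\bX,\bZ)=\Gamma(\bX)$.

\noindent(c) For every pair $(\bS,\bX)$, with possibly different marginals,
\begin{equation}\label{eq:split}
H(\bX|\bS)-\lambda Ec(\bS,\bX)\le\tfrac12\big[\Gamma(\bX)+\Gamma(\bS)+H(\bX)-H(\bS)\big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
In (a), the pairs $(\bS',\bZ)$ and $(\bX,\bZ)$ have the same law. Put $\bV=\frac12(\varphi(\bS')+\varphi(\bX))$. The chain rule and the parallelogram law give
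\begin{align*}
H(\bX|\bZ)+h(\bZ|\bX)&=H(\bX|\bZ,\bS')+h(\bZ|\bS')=H(\bX|\bS')+h(\bZ|\bS',\bX),\\
4E\|\bZ-\varphi(\bX)\|^2&=Ec(\bS',\bX)+4E\|\bZ-\bV\|^2 .
\end{align*}
Nonnegativity of divergence gives $h(\bZ|\bS',\bX)\le4\lambda E\|\bZ-\bV\|^2+n\beta$. This proves (a).

Now let $\bZ$ be the noisy midpoint of any pair $(\bS,\bX)$. Then
\begin{align*}
H(\bX|\bS)&=H(\bX|\bS,\bZ)+h(\bZ|\bS)-h(\bG),\\
h(\bG)&=n\beta+4\lambda E\|\bZ-\varphi(\bS)\|^2-\lambda Ec(\bS,\bX).
\end{align*}
Use $H(\bX|\bS,\bZ)\le H(\bX|\bZ)$, and add the same inequality with $\bS$ and $\bX$ exchanged. The result is
\begin{equation}\label{eq:two}
H(\bX|\bS)+H(\bS|\bX)-2\lambda Ec(\bS,\bX)\le\Psi(\bX,\bZ)+\Psi(\bS,\bZ).
\end{equation}
Together with (a) and $H(\bX|\bS)-H(\bS|\bX)=H(\bX)-H(\bS)$, this gives (c).

The objective defining $\Gamma$ is concave in the coupling and invariant under exchange of $\bS$ and $\bX$. It therefore has an exchangeable maximizer. For that pair, \eqref{eq:two} reads $2\Gamma(\bX)\le2\Psi(\bX,\bZ)$, which with (a) gives (b).
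\end{IEEEproof}

\begin{lemma}\label{lem:tensor}
Let $(U,\bX)$ be finite-valued, and let $\bY$ be the output of $W$ with input $\bX$. Some member of $\cP$ satisfies
\[
I(U;\bY)\le nI(A;Y),\qquad \Gamma(\bX|U)-H(\bX|\bY,U)\le n\big[\Delta-\lambda Ec(S,X)\big].
\]
In particular, $\Gamma(\bX)-H(\bX|\bY)\le nF(\lambda)$.
\end{lemma}

\begin{IEEEproof}
For each value of $U$, choose $\bZ$ as in Lemma~\ref{lem:mid}(b), so that $(U,\bZ)-\bX-\bY$ is a Markov chain. Put $A_i=(U,Z^{i-1},Y_{i+1}^n)$. Then
\begin{align*}
H(\bX|\bZ,U)-H(\bX|\bY,U)&\overset{(a)}=\sum_i\big[I(\bX;Y_i|A_i)-I(\bX;Z_i|A_i)\big]\\
&\overset{(b)}\le\sum_i\big[H(X_i|Z_i,A_i)-H(X_i|Y_i,A_i)\big],\\
h(\bZ|\bX,U)&\overset{(c)}=\sum_ih(Z_i|\bX,A_i)\le\sum_ih(Z_i|X_i,A_i).
\end{align*}
Here $(a)$ telescopes because $(A_i,Z_i)=(A_{i+1},Y_{i+1})$. Step $(b)$ uses $I(\bX;Y_i|A_i)=I(X_i;Y_i|A_i)$ and $I(\bX;Z_i|A_i)\ge I(X_i;Z_i|A_i)$. Step $(c)$ uses the Markov chain.

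Let $S_i'$ be a conditionally independent copy of $X_i$ given $(Z_i,A_i)$. Applying Lemma~\ref{lem:mid}(a) with block length one, given $A_i$, we obtain
\begin{align*}
\Gamma(\bX|U)-H(\bX|\bY,U)&\le\sum_i\big[\Psi(X_i,Z_i|A_i)-H(X_i|Y_i,A_i)\big]\\
&\le\sum_i\big[H(X_i|S_i',A_i)-H(X_i|Y_i,A_i)-\lambda Ec(S_i',X_i)\big].
\end{align*}
Also $I(U;\bY)=\sum_iI(U;Y_i|Y_{i+1}^n)\le\sum_iI(A_i;Y_i)$.

Take an independent index $J$ uniform on $\{1,\dots,n\}$, and set $A=(J,A_J)$ and $(S,X,Y)=(S_J',X_J,Y_J)$. Then \eqref{eq:fixed} holds, $(A,S)-X-Y$ is a Markov chain, and both claimed inequalities hold.

Finally, apply the support lemma \cite{EGK} to the compact convex set of couplings with equal marginals. It reduces $A$ to $|\cX|+2$ values while preserving $P_X$, $H(Y|A)$, $\Delta$ and the cost. The last claim follows by taking $U$ constant and bounding the term for each value of $A$ by $F(\lambda)$.
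\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Achievability Proof of Theorem~\ref{th:main}}

Fix a member of $\cP$ satisfying \eqref{eq:region}. If $R=0$, we write a channel codeword for $M_0$ once and never change it. This suffices because $R_0\le I(X;Y)$.

Otherwise $\Delta>0$. Replace $P_{S,X|A}$ by its average with the exchanged coupling. This preserves the marginals and the cost, and does not increase $I(X;S|A)$. Fix $0<\epsilon<\Delta/2$ and $0<\delta<1/2$. For even $n$, choose joint types $P_n\to P_{A,S,X}$ that are symmetric in $(s,x)$ and lie in its support.

\textit{Codebook Generation}: Draw $L_0=\lceil e^{n(I(A;Y)-\epsilon)}\rceil$ words $\mathbf a(m_0)$ independently and uniformly from the type class of $A$ under $P_n$. For each of them, draw a cloud of $L=\lceil e^{n(I(X;Y|A)-\epsilon)}\rceil$ words $\mathbf x(m_0,j)$ independently and uniformly from the conditional type class of $X$.

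Join two distinct indices $j,j'$ in a cloud if $(\mathbf a(m_0),\mathbf x(m_0,j),\mathbf x(m_0,j'))$ has type $P_n$. This relation is symmetric. Every degree is binomial with the same mean $d=e^{n(\Delta-\epsilon+o(1))}$. By the Chernoff and union bounds, all degrees lie in $[d/2,2d]$ with probability tending to one.

\textit{Decoding and Probability of Error}: The reader finds $m_0$ and then $j$ by joint typicality. By the packing lemma \cite{EGK}, the error probability averaged over indices and codebooks tends to zero. Using type classes in place of i.i.d.\ words changes the packing bounds only by polynomial factors. Fix codebooks that have the stated degrees and vanishing average error probability.

\textit{Expurgation}: Call an index bad if its error probability exceeds $\delta$. For large $n$, at least half of the clouds have at most $L/16$ bad indices. Keep only these clouds. Each has at least $Ld/4$ edges, and deleting its bad indices leaves at least $Ld/8$.

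Next, repeatedly delete any index whose current degree is below $d/8$. This removes fewer than $Ld/8$ edges. Each kept cloud therefore retains a nonempty graph of minimum degree at least $d/8$. The surviving codewords are distinct, since $\delta<1/2$.

Color the survivors independently and uniformly with $|\cM|=\lceil e^{n(\Delta-2\epsilon)}\rceil$ colors. The probability that some survivor lacks a neighbor of some color is at most $L_0L|\cM|e^{-d/(8|\cM|)}$, which tends to zero. Fix a coloring for which this does not happen.

\textit{Encoding}: The message $M_0$ selects a kept cloud. The first write stores a survivor of color $M_1$ in it. Each later write moves to a neighbor of color $M_t$, at cost $nE_{P_n}c(S,X)\le n(D+o(1))$. The first write contributes $O(1/T)$ to the average cost. At every time, the reader recovers the index, and hence $(M_0,M_t,\bX_t)$, with probability at least $1-\delta$. Letting $\epsilon\to0$ completes the proof. \hfill$\blacksquare$

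\subsection{Converse Proof of Theorem~\ref{th:main}}

Consider a code as in Definition~\ref{def:ach}, and fix $\lambda>0$. Fano's inequality first shows that $\frac1n\log(|\cM_0||\cM|)$ is bounded for small $\delta$. It then gives
\begin{equation}\label{eq:fano}
H(M_0,M_t,\bX_t|\bY_t)\le n\epsilon,
\end{equation}
where $\epsilon\to0$ as $\delta\to0$. By data processing, $H(M_t|\bX_t)\le n\epsilon$ as well.

Put $\Gamma_t=\Gamma(\bX_t|M_0)$ and $H_t=H(\bX_t|M_0)$. Since $M_t$ is independent of $(M_0,\bX_{t-1})$,
\begin{align*}
\log|\cM|&\le H(\bX_t|\bX_{t-1},M_0)+n\epsilon\\
&\le\lambda Ec(\bX_{t-1},\bX_t)+\tfrac12\big[\Gamma_t+\Gamma_{t-1}+H_t-H_{t-1}\big]+n\epsilon,
\end{align*}
where the second step is \eqref{eq:split} given $M_0$. Sum over $t$, and use $\Gamma_0=H_0=0$, $\Gamma_T\ge0$ and \eqref{eq:fano}. We obtain
\[
R-\delta-\lambda(D+\delta)\le\frac1{nT}\sum_{t=1}^T\big[\Gamma_t-H(\bX_t|\bY_t,M_0)\big]+\frac{\log|\cX|}{2T}+2\epsilon .
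\]
Also $n(R_0-\delta-\epsilon)\le I(M_0;\bY_t)$ for every $t$.

Apply Lemma~\ref{lem:tensor} to each $(M_0,\bX_t)$. Absorb a uniform time index into $A$, and reduce the alphabet as in that lemma. Letting $\delta\to0$ and using the compactness of $\cP$, we find for every $\lambda>0$ a member of $\cP$ with
\begin{equation}\label{eq:lag}
R_0\le I(A;Y),\qquad R-\lambda D\le\Delta-\lambda Ec(S,X).
\end{equation}

It remains to remove $\lambda$. Let $\mathcal K$ be the set of pairs $(Ec(S,X),\Delta)$ arising from members of $\cP$ with $I(A;Y)\ge R_0$. It is compact, and it is convex by time sharing. Suppose it misses the quadrant $\{(D',R'):D'\le D,\ R'\ge R\}$. Strict separation gives $\alpha_1,\alpha_2\ge0$ with
\[
\alpha_1R'-\alpha_2D'<\alpha_1R-\alpha_2D\qquad\text{for all }(D',R')\in\mathcal K .
\]
By compactness, both coefficients can be made positive. This contradicts \eqref{eq:lag} with $\lambda=\alpha_2/\alpha_1$, so \eqref{eq:region} holds. The same separation argument proves \eqref{eq:dual}. \hfill$\blacksquare$

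\section{Proof of Theorem~\ref{th:free}}\label{app:free}

Clearly $C_M\ge C$. We show that $C_M(D)\le\lambda D+F(\lambda)$ for every finite $\lambda\in(0,\lambda_0]$.

Consider a code without the RI constraint. Fix $t$, and write $(M,\bS,\bX,\bY)=(M_t,\bX_{t-1},\bX_t,\bY_t)$. Fano's inequality gives $H(M|\bX)\le H(M|\bY)\le n\epsilon$. Draw $\bX'$ from the conditional law of $\bX$ given $(\bY,M)$, using fresh randomness. Then $\bX$ and $\bX'$ are exchangeable given $(\bY,M)$, and $\bS-(\bX,M)-\bX'$ is a Markov chain.

The chain rule and exchangeability give
\begin{align*}
H(\bX'|\bX,M)-H(\bX|\bY,M)&=H(\bY|\bX,M)-H(\bY|\bX,\bX',M),\\
H(\bY|\bX,M)&=-E\log\sqrt{W^n(\bY|\bX)W^n(\bY|\bX')} .
\end{align*}
By nonnegativity of divergence and the definition of $\lambda_0$,
\begin{equation}\label{eq:cutoff}
H(\bX'|\bX,M)-H(\bX|\bY,M)\ge-E\log\sum_{\mathbf y}\sqrt{W^n(\mathbf y|\bX)W^n(\mathbf y|\bX')}\ge\lambda Ec(\bX,\bX').
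\end{equation}
Therefore
\begin{align*}
H(\bX'|\bS)&\overset{(a)}\ge H(M|\bS)+H(\bX'|\bS,M)-n\epsilon\\
&\overset{(b)}\ge\log|\cM|+H(\bX'|\bX,M)-n\epsilon\\
&\overset{(c)}\ge\log|\cM|+H(\bX|\bY)+\lambda Ec(\bX,\bX')-2n\epsilon .
\end{align*}
Here $(a)$ uses $H(M|\bX')=H(M|\bX)\le n\epsilon$. Step $(b)$ uses the independence of $M$ and $\bS$ and the Markov chain. Step $(c)$ uses \eqref{eq:cutoff} and $H(M|\bY)\le n\epsilon$.

The triangle inequality gives $c(\bS,\bX')\le c(\bS,\bX)+c(\bX,\bX')$. Apply \eqref{eq:split} to $(\bS,\bX')$, and recall that $\bX'$ has the law of $\bX_t$. We obtain
\[
\log|\cM|-\lambda Ec(\bX_{t-1},\bX_t)\le\tfrac12\big[\Gamma(\bX_t)+\Gamma(\bX_{t-1})+H(\bX_t)-H(\bX_{t-1})\big]-H(\bX_t|\bY_t)+2n\epsilon .
\]
Sum over $t$ as in Appendix~\ref{app:main}, and use $\Gamma(\bX_t)-H(\bX_t|\bY_t)\le nF(\lambda)$. Letting $\delta\to0$ gives $C_M(D)\le\lambda D+F(\lambda)$.

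Let $\lambda\le\lambda_0$ be the right derivative of $C$ at $D>0$. If $\lambda>0$, then $\lambda D+F(\lambda)=C(D)$, as required. If $\lambda=0$, then $C(D)$ is the maximum of $C$. That maximum is the Shannon capacity $C_W$ of $W$, which also bounds $C_M$. Concavity gives $C'(D+)\le\log|\cX|/D$, which proves the second claim.

Finally, suppose the rows of $W$ are distinct, so that $\lambda_0>0$ and $C_W>0$. Let $D_1$ be the least cost with $C(D_1)=C_W$. It is positive because $C(0)=0$ for a metric. An optimizer at $D_1$ has $I(X;S|A)=0$. Mixing its coupling with the identity coupling, with weight $\eta$, multiplies the cost by $1-\eta$ and makes $I(X;S|A)=O(\eta^2)$. So the left derivative of $C$ at $D_1$ is zero. The slope is then below $\lambda_0$ on an interval to the left of $D_1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

Put $a=\sqrt N$ and $b=\sqrt{N_2}$. Then $B=(a+b)^2$ and $N_1+B=2a(a+b)=2\sqrt{BN}$.

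\subsection{Achievability Proof of Theorem~\ref{th:gauss}}

For $D=N_1$, take $\bX_t=\mathbf 0$. For $D>N_1$, let $(S,X)$ be centered and jointly Gaussian, with variances $Q+N_1$ and $Q$ and with $E(X-S)^2=D$. Their correlation coefficient $\varrho$ satisfies
\[
1-\varrho^2=\frac{4QD-(D-N_1)^2}{4Q(Q+N_1)},
\]
and the pair exists whenever this is positive. Let $Y$ be $X$ plus Gaussian noise of variance $N$. Then
\begin{equation}\label{eq:grate}
I(X;Y)-I(X;S)=\frac12\log\frac{(Q+N)(1-\varrho^2)}N .
\end{equation}
For $D<B$, choose $Q=a(a+b)(D-N_1)/(B-D)$. Substitution gives
\[
Q+N=\frac{ab(D+B)}{B-D},\qquad 1-\varrho^2=\frac{(D+B)(B-D)}{4abB},
\]
so \eqref{eq:grate} is the claimed rate. For $D\ge B$, \eqref{eq:grate} tends to $\frac12\log(D/N)$ as $Q\to\infty$. It remains to achieve \eqref{eq:grate} for a fixed $Q$ at which it is positive.

\textit{Codebook Generation and Encoding}: For each $t$, draw a new codebook of about $e^{n(I(X;Y)-\epsilon)}$ independent uniform points on the sphere of radius $\sqrt{nQ}$. Split it into bins of size about $e^{n(I(X;S)+\epsilon)}$, indexed by messages. The writer selects the word of bin $M_t$ that is closest to $\bS_t$.

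A cap of angular radius $\arccos|\varrho|$ has measure $e^{-n(I(X;S)+o(1))}$. Hence for $t\ge2$, with probability tending to one, the cosine between $\bX_t$ and $\bS_t$ is at least $|\varrho|$. Also $\|\bS_t\|^2/n\to Q+N_1$ in mean square. So the expected cost per cell is at most $D+o(1)$. The first write contributes $O(1/T)$ to the average cost.

\textit{Decoding and Probability of Error}: The reader selects the codeword closest to $\bY_t$. The cosine between $\bX_t$ and $\bY_t$ tends to $\sqrt{Q/(Q+N)}$. Condition on $\bS_t$ and on the selected word, whose inner product with $\bS_t$ is nonnegative with probability tending to one. Every other word is then independent of the noise and has density at most twice the uniform one. (If $\bS_t=\mathbf 0$, select the first word of the bin.) The cap estimate and the union bound show that the error probability vanishes.

For fixed $T$, we can therefore choose codebooks for which all covering and decoding failures have vanishing probability. Taking $T$ large and $\epsilon$ small completes the proof. \hfill$\blacksquare$

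\subsection{Converse Proof of Theorem~\ref{th:gauss}}

For vectors in $\mathbb R^m$, write $\ep(\cdot)=e^{2h(\cdot)/m}/(2\pi e)$, and likewise for conditional entropies. We use Talagrand's inequality \cite{Tal}: any random vector $\mathbf U$ has a coupling with a standard Gaussian vector $\bG_1$ such that $E\|\mathbf U-\bG_1\|^2\le2D(P_{\mathbf U}\|P_{\bG_1})$.

\begin{lemma}\label{lem:gauss}
Let $\bV,\bZ\in\mathbb R^m$ have finite second moments, with $v=\ep(\bZ|\bV)>0$ and $E\|\bZ-\bV\|^2\le ms$. Let $\bY$ be $\bV$ plus independent white Gaussian noise of variance $\sigma^2>0$. For $0\le\rho<1$,
\[
(1-\rho^2)\,\frac{\ep(\bY)}{\ep(\bZ)}\,v+2\rho\sigma\sqrt v\le s+\sigma^2 .
\]
\end{lemma}

\begin{IEEEproof}
Apply Talagrand's inequality to $\bZ/\sqrt v$, given each value of $\bV$, and average. The second moments cancel, and $h(\bZ/\sqrt v\,|\bV)=\frac m2\log(2\pi e)$. We obtain a standard Gaussian $\bG_1$, independent of $\bV$, with $E\langle\bG_1,\bZ\rangle\ge m\sqrt v$.

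The claim involves only the marginal law of $\bY$. So we may set $\bY=\bV+\sigma(\rho\bG_1+\sqrt{1-\rho^2}\,\bG_2)$, with $\bG_2$ an independent standard Gaussian. Then
\[
E\|\bY-\bZ\|^2\le m(s+\sigma^2-2\rho\sigma\sqrt v),\qquad I(\bY;\bZ|\bV)\le I(\bY;\bG_1|\bV)=-\tfrac m2\log(1-\rho^2).
\]
Moreover,
\[
h(\bY)-h(\bZ)=h(\bY|\bZ)-h(\bZ|\bY)\le h(\bY-\bZ)-h(\bZ|\bV)+I(\bY;\bZ|\bV).
\]
The Gaussian upper bound on $h(\bY-\bZ)$ proves the lemma.
\end{IEEEproof}

Consider a code of average cost at most $D$. The slack $\delta$ in the cost is removed at the end by continuity. Since the codebooks have exponential size, Fano's inequality gives
\[
\log|\cM|\le H(\bX_t|\bS_t)-H(\bX_t|\bY_t)+n\epsilon=I(\bX_t;\bY_t)-I(\bX_t;\bS_t)+n\epsilon ,
\]
where $\epsilon\to0$ as $\delta\to0$.

Concatenate independent copies of the $T$ pairs $(\bS_t,\bX_t)$ into one pair $(\bS,\bX)$ of dimension $m=nT$. Let $\bY$ and $\bY^-$ be $\bX$ and $\bS$ plus white Gaussian noise of variances $a^2$ and $b^2$, respectively. The $t$th block of $\bY^-$ has the law of $\bY_{t-1}$. The cost constraint implies $E\|\bX_T\|^2=O(nT^2)$, so
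\begin{equation}\label{eq:tele}
0\le h(\bY)-h(\bY^-)=h(\bY_T)-h(\bY_0)=O(n\log T).
\end{equation}

Let $\bZ=(a\bS+b\bX)/(a+b)+\bG$, where $\bG$ is independent white Gaussian noise of variance $\tau$. Then
\[
I(\bX;\bS)\ge I(\bX;\bZ)-I(\bX;\bZ|\bS)=h(\bZ)-h(\bZ|\bX)-h(\bZ|\bS)+h(\bG).
\]
Put $\kappa=\ep(\bY^-)/\ep(\bZ)$, $v_1=\ep(\bZ|\bX)$ and $v_2=\ep(\bZ|\bS)$. The last three displays give
\begin{equation}\label{eq:gconv}
\frac1n\log|\cM|\le\frac12\log\frac{\kappa v_1v_2}{N\tau}+\epsilon+O\Big(\frac{\log T}T\Big).
\end{equation}

Write $d=D/B$, $(\sigma_1,\sigma_2)=(a,b)$ and $s_j=\sigma_j^2d+\tau$. Apply Lemma~\ref{lem:gauss} with $\bV=\bX$ and with $\bV=\bS$. Since $\ep(\bY)\ge\ep(\bY^-)$ by \eqref{eq:tele}, for all $\rho_j\in[0,1)$,
\begin{equation}\label{eq:both}
(1-\rho_j^2)\kappa v_j+2\rho_j\sigma_j\sqrt{v_j}\le s_j+\sigma_j^2,\qquad j=1,2 .
\end{equation}
We will use the following consequence of $\log u\le u-1$, valid for $w,x>0$:
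\begin{equation}\label{eq:amgm}
(1-\rho^2)wx^2+2\rho^2x\le1+\rho^2\quad\Longrightarrow\quad w^{1-\rho^2}x^2\le1 .
\end{equation}

\textit{Case $D\le B$}: Put $\gamma=(1+d)/2$, $\tau=ab\gamma$ and $\rho_j^2=\sigma_j/(a+b)$. Define $x_j>0$ by $v_j=\gamma^2\sigma_j(a+b)x_j^2$. Dividing \eqref{eq:both} by $\gamma\sigma_j(a+b)$ gives the hypothesis of \eqref{eq:amgm} with $w=\gamma\kappa$. Since $\rho_1^2+\rho_2^2=1$, multiplying the two conclusions gives $\gamma\kappa x_1^2x_2^2\le1$. Thus
\[
\frac{\kappa v_1v_2}{N\tau}\le\frac{\gamma^2B}N=\frac{(D+B)^2}{4BN}.
\]
For $D<N_1$ this is less than one. The left side of \eqref{eq:gconv} is nonnegative, so no code exists for small $\delta$.

\textit{Case $D\ge B$}: Put $\tau=abd$, so that $s_j=\sigma_j(a+b)d$. Take $\rho_j^2=\sigma_j^2/s_j$ and write $v_j=s_jx_j^2$. The Gaussian entropy bound gives $x_j\le1$, so $\kappa x_1^2x_2^2\le1$ if $\kappa\le1$.

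Suppose $\kappa>1$. Dividing \eqref{eq:both} by $s_j$ gives the hypothesis of \eqref{eq:amgm} with $w=\kappa$. Since $\rho_1^2+\rho_2^2=1/d\le1$, we get $\kappa x_1^2x_2^2\le\kappa^{2-1/d}x_1^2x_2^2\le1$. For every $\kappa$, therefore,
\[
\frac{\kappa v_1v_2}{N\tau}\le\frac{s_1s_2}{N\tau}=\frac DN .
\]
Substituting these bounds in \eqref{eq:gconv} and letting $\delta\to0$ completes the proof. \hfill$\blacksquare$

\end{document}
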